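# Certifying Deception Equilibria in Linear–Quadratic Three-Party Stackelberg Games: The Exact Time Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how long it takes to certify that a hyper Nash equilibrium (HNE) of the defender–insider–attacker game of Xin, Xu and Hong is also a deception Stackelberg equilibrium (DSE). We consider normalized linear–quadratic games with rational data and known insider thresholds, in which the attackers' gradient step contracts with a fixed constant $\eta\in(0,1)$. An exact HNE can be found in polynomial time. Certifying it to accuracy $\epsilon$, or computing an $\epsilon$-DSE, takes time $\epsilon^{-p}$ times a polynomial in the input size for every
$$p>p(\eta):=\frac{\pi}{\pi+\arccos\eta}.$$
Our main result is that no $p<p(\eta)$ is possible under the Strong Exponential Time Hypothesis (SETH), even with a unique HNE and only $O(\log(1/\epsilon))$ attackers. The exponent is thus always below that of grid search, yet above $2/3$ however weakly the attackers interact. If their actions are strategic complements, the exponent under SETH is $1/2$ for every $\eta$.

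**Index Terms**—Three-party game; deception Stackelberg equilibrium; hyper Nash equilibrium; fine-grained complexity.

## I. Introduction

Security games with an insider have three levels. A defender moves, an insider reacts, and external attackers react to both. In the model of Xin, Xu and Hong [1], the defender also chooses a parameter that the followers mistake for the truth. The defender's best outcome is a DSE, called weak or strong (WDSE, SDSE) according to how the insider breaks ties.

If the followers cannot observe the defender's action, the relevant solution is an HNE. The defender is safe in both situations when the two equilibria coincide. The consistency test in [1] is local, but it starts from a DSE. The algorithm in [1] is guaranteed to supply one when the defender's reduced utility is concave between the insider's thresholds [1, Assumption 4.1]. This can fail even for linear–quadratic attackers once their constraints bind.

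It is therefore natural to start from the other equilibrium. *Given an HNE, how hard is it to certify that it is a DSE?* The defender's action is scalar, so grid search answers this with $O(1/\epsilon)$ evaluations. We show that the true exponent is an explicit function of the contraction constant of the inner loop in [1].

### A. Contributions

All results concern the linear–quadratic class of Section II.

1. We compute an exact HNE in polynomial time, and show under SETH that certifying it requires exponent at least $p(\eta)$. The hard games have $O(\log(1/\epsilon))$ attackers, the smallest possible order, and the attackers may be taken to play a potential game.
2. We give an adaptive algorithm that computes an $\epsilon$-WDSE and an $\epsilon$-SDSE with any exponent above $p(\eta)$, without concavity of the reduced utility.
3. For strategic complements we obtain exponent $1/2$ and prove it optimal under SETH.

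### B. Related work

Consistency of Stackelberg and Nash-type equilibria is studied in [1]–[3]. Hypergradient methods such as [4] find critical points. For global solutions in our class, the best earlier guarantee that we know is the $O(1/\epsilon)$ bound of Lipschitz optimization [5].

The closest hardness result is due to Sugishita and Carvalho [6], who prove that bilevel linear programming is NP-complete with one leader variable. We borrow their idea of letting the lower level read a truth assignment from the digits of that variable. Exact solution paths of parametric quadratic programs can have exponentially many pieces [7], [8]. These results do not determine an exponent in $1/\epsilon$ at fixed conditioning. For that, one must find the least amplitude that is lost per digit, which is our main technical step. We also use composition of sawtooth maps, as in [9], and the representation of networks by monotone equilibrium problems, as in [10].

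The upper bound rests on the boundedness of truncation on the Sobolev space $H^s$ for $s<3/2$, due to Bourdaud and Meyer [11] and Oswald [12]; see also [13]. We need an explicit constant and therefore include a proof. The counting of subintervals follows Birman and Solomjak [14]. The variation estimate in Section V is of the kind studied by Savaré [15].

## II. Three-party Deception Game Model

### A. Notation and Preliminaries

**Notation:** Vector norms are Euclidean and matrix norms are operator norms. The operations $|v|$ and $v_\pm=\max\{\pm v,0\}$ act entrywise. Projection onto the attackers' box is $\mathbb P$, with coordinates $\mathbb P_i$. The encoding length of a game is $|\mathcal G|$.

**Complexity:** We use SETH through the following consequence of the sparsification lemma [16], [17]. For every $\delta>0$ there is $c$ such that satisfiability of CNF formulas with $n$ variables and at most $cn$ literal occurrences cannot be decided deterministically in time $O(2^{(1-\delta)n})$.

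**Fractional smoothness:** Let $\mathrm{PL}$ be the class of continuous functions on $\mathbb R$ that have finitely many affine pieces and are constant near $\pm\infty$. Functions on $[0,1]$ are extended by their endpoint values. For $0<\alpha<1/2$, put
$$[f]^2=\iint\frac{\|f'(t)-f'(r)\|^2}{|t-r|^{1+2\alpha}}\,dt\,dr=c_\alpha\int|\xi|^{2\alpha}\|\widehat{f'}(\xi)\|^2d\xi. \tag{1}$$
This is finite on $\mathrm{PL}$. The associated bilinear form is $\langle\cdot,\cdot\rangle$, and $[f]_I$ restricts the double integral to $I\times I$.

### B. Deception Game Model

The defender chooses $x\in[0,1]$ and a deception parameter $\theta$ in a finite set $\Theta$. Its true utility is $U_X(x,y,z)$. The insider chooses $y\in[0,1]$ to maximize $f_2(x,\theta)y+f_3(x)$. The $N$ attackers play a Nash equilibrium $z$ in a box $\Omega_z$, with pseudogradient $F$.

**Assumption 2.1.** All data are rational, and:

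1. $F=A_\theta z-q_\theta(x,y)$ with $q_\theta$ affine, and $W_\theta=I-A_\theta$ satisfies $\|W_\theta\|\le\eta$.
2. $U_X$ is a polynomial of degree at most two, concave in $x$.
3. Each $f_2(\cdot,\theta)$ is continuous with finitely many zeros. The input lists these zeros and the signs between them.
4. $\|\partial_xq_\theta\|$, $\|\partial_yq_\theta\|$, $\|\nabla U_X\|$ and $\|\nabla^2U_X\|$ are at most $1$ on the strategy space.

Call this class $\mathcal L(\eta)$. Throughout, $\eta\in(0,1)$ is fixed, $\Lambda=\lceil1/(1-\eta)\rceil$, and $\epsilon\in(0,1)$.

Item 4 fixes the units in which $\epsilon$ is measured. Item 1 absorbs the step size into $F$. If $F$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, the step $\mu/\kappa^2$ gives $\eta=\sqrt{1-\mu^2/\kappa^2}$, as in [1, Lemma 4.1].

The attackers' response $\mathrm{BR}_Z(x,y,\theta)$ is the unique solution of
$$z=\mathbb P(W_\theta z+q_\theta(x,y)). \tag{2}$$
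Let $\hat U(x,y,\theta)=U_X(x,y,\mathrm{BR}_Z(x,y,\theta))$.

**Definition 2.1** (after [1]). Put
$$V^{\rm s}=\max_{x,\theta}\ \max_{y\in \mathrm{BR}_Y(x,\theta)}\hat U,\qquad V^{\rm w}=\sup_{x,\theta}\ \min_{y\in \mathrm{BR}_Y(x,\theta)}\hat U.$$
A pair $(x,\theta)$, with the corresponding responses, is an $\epsilon$-SDSE or $\epsilon$-WDSE if it comes within $\epsilon$ of the respective value. An HNE for $\theta$ is a profile in which the followers best respond and $x$ maximizes $U_X(\cdot,y,z)$ with $(y,z)$ held fixed.

**Definition 2.2.** The *gap* of an HNE is $V^{\rm s}$ minus its utility. It is nonnegative, and it vanishes exactly when the HNE is an SDSE. The *$\epsilon$-consistency problem* is to distinguish gap $0$ from gap greater than $\epsilon$, given the game and an HNE.

For each $\theta$, the graph of $\mathrm{BR}_Y$ consists of finitely many closed *segments*. They are horizontal between the zeros of $f_2$ and vertical at those zeros. We parametrize each segment affinely by $t\in[0,1]$ and write $q(t)$ and $z(t)$ along it.

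**Lemma 2.1.** On each segment, $z(t)$ is $\Lambda$-Lipschitz and has at most $3^N$ affine pieces. Its breakpoints are rationals of polynomial size. At rational $t$, it can be computed exactly in polynomial time.

*Proof.* The Lipschitz bound follows from (2). Assign each attacker to its lower bound, its upper bound, or the equation $F_i=0$. Principal submatrices of $I-W$ are invertible, so each assignment determines an affine candidate for $z(t)$. The candidate solves (2) on an interval defined by linear inequalities, and Cramer's rule bounds all sizes. Iterating (2) gives exponentially small error in polynomially many steps. Continued fractions then recover the exact value. ∎

We address two problems:

1. bounding the time needed for $\epsilon$-consistency from below;
2. computing an $\epsilon$-WDSE and an $\epsilon$-SDSE with a matching exponent.

## III. Complexity of Equilibria and Their Consistency

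### A. Computing an HNE

**Theorem 3.1.** For a game in $\mathcal L(\eta)$ and any $\theta\in\Theta$, an exact HNE can be computed in polynomial time.

*Proof.* Join the horizontal segments by vertical ones to obtain a path in the graph of $\mathrm{BR}_Y$ from $x=0$ to $x=1$. Along it, $\partial_xU_X(x,y,\mathrm{BR}_Z)$ is continuous and piecewise affine. If it is nonpositive at the start or nonnegative at the end, that endpoint is an HNE by concavity.

Otherwise it has a zero, which is an HNE. Choose a segment whose endpoint values bracket zero, and let $H$ bound the denominators of its breakpoints. Bisect until the bracket is shorter than $H^{-2}$. It then contains at most one rational with denominator at most $H$, which continued fractions find. The function is affine on each side of that point, so a zero can be computed exactly. ∎

### B. Consistency between DSE and HNE

The following is our main result. The proofs for this subsection are in Appendix A.

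**Theorem 3.2.** Assume SETH, and fix $\eta\in(0,1)$ and $0<p<p(\eta)$. No deterministic algorithm solves $\epsilon$-consistency on $\mathcal L(\eta)$ in time $|\mathcal G|^{O(1)}\epsilon^{-p}$. This remains true under all of the following restrictions:

1. $|\Theta|=1$, the insider's response is constant, $U_X=B(x)+f_1(z)x$, and the HNE is unique.
2. $N\le C\log(1/\epsilon)$, for a constant $C$ depending on $\eta$ and $p$.
3. Whichever one of these is prescribed: $A$ is symmetric; or $F$ is $\mu$-strongly monotone and $\kappa$-Lipschitz with $\mu/\kappa\ge\sqrt{1-\eta^2}$.

WDSE and SDSE coincide in these games, so the bound also applies to computing either one to accuracy $\epsilon$.

The proof makes the attackers perform a computation of the following kind.

**Definition 3.1.** For $0<\rho<1$, a *$\rho$-circuit* is a finite composition of affine maps whose linear parts have norm at most $1$ and of *folds*
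$$(v_1,v_2,\dots,v_d)\mapsto(\rho|v_1|,v_2,\dots,v_d).$$
Write $\eta_\rho=2\rho/(1+\rho^2)$.

**Lemma 3.1.** Consider a rational $\rho$-circuit with input $x\in[0,1]$ and $m$ folds. Let $u(x)\in\mathbb R^m$ list the inputs of its folds. In polynomial time one can construct a game of $2m$ attackers with $\|W\|\le\eta_\rho$, $\|\partial_xq\|\le1$ and response $z(x)=\frac12(u(x)_+,u(x)_-)$. One can require either that $A$ be symmetric or that $\mu/\kappa\ge\sqrt{1-\eta_\rho^2}$.

Let $T(t)=\operatorname{dist}(t,2\mathbb Z)$, so that $T(Mt)$ sweeps the unit interval $M$ times for $t\in[0,1]$. Repeatedly folding one coordinate produces this sawtooth with amplitude of order $M^{-\log_2(2/\rho)}$. Mixing coordinates does substantially better.

**Lemma 3.2.** For every $\tau>1/p(\eta_\rho)$ there is $C$ such that, for all integers $M\ge1$, the function $T(Mt)/(CM^\tau)$ is a uniform limit of $\rho$-circuits on $[0,1]$.

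Lemma 3.2 does not bound the size of the circuits. We use it for one large constant $M$ and then compose the resulting circuit with itself. This also gives an unconditional statement.

**Corollary 3.1.** Fix $0<p<p(\eta)$. For all small $\epsilon$, there is a game in $\mathcal L(\eta)$ with symmetric $A$ and $O(\log(1/\epsilon))$ attackers such that every piecewise affine uniform $\epsilon$-approximation of a certain attacker's response has at least $\epsilon^{-p}$ pieces.

**Remark 3.1.** By the proof of Lemma 2.1, $V^{\rm s}$ can be computed exactly in time $3^N|\mathcal G|^{O(1)}$. Neither lower bound can therefore hold with $N=o(\log(1/\epsilon))$.

## IV. Algorithm design for DSE seeking

The algorithm bisects each segment until the attackers' response is certified to be nearly affine.

**Algorithm 1: Certified bisection**

1. Set $\delta=\epsilon/(4\Lambda^2)$. For an SDSE, use all segments for all $\theta$. For a WDSE, use only the horizontal ones.
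2. On each segment, start from $I=[0,1]$. Accept $I$ if $|I|^2\le\delta$ and $\Delta(I)\le\delta$, with $\Delta$ as in (3). Otherwise bisect $I$ and treat both halves.
3. Return the best endpoint of an accepted interval. For a WDSE, first move it into the interior of its segment, changing $t$ by at most $\epsilon/(4\Lambda)$.

### A. Inner Loop

Compute $z$ and $u=Wz+q$ at the endpoints of $I$, and let $\bar z,\bar u$ be their affine interpolants. Define
$$\Delta(I)^2=\sum_{i=1}^N\max_{t\in I}|\mathbb P_i\bar u_i(t)-\bar z_i(t)|^2. \tag{3}$$
Each maximum is attained at an endpoint or where $\bar u_i$ crosses a bound, so it is easy to compute.

### B. Convergence Analysis of Algorithm 1

Projection can make a path rougher, while multiplication by $W$ shrinks it. The next lemma determines which effect wins. The proofs for this section are in Appendix B.

**Lemma 4.1.** If $0<\alpha<1/2$, $u\in\mathrm{PL}$ is scalar, and $P$ is the projection onto an interval, then $[Pu]\le[u]/\cos\pi\alpha$.

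**Theorem 4.1.** For every $p>p(\eta)$, Algorithm 1 computes an $\epsilon$-WDSE or an $\epsilon$-SDSE of a game in $\mathcal L(\eta)$ in time $|\mathcal G|^{O(1)}\epsilon^{-p}$. It examines $O(\epsilon^{-p})$ intervals per segment, with a constant independent of $N$. The $\epsilon$-consistency problem is solvable within the same time bound.

Under SETH, Theorems 3.2 and 4.1 identify the exponent. Some values are:

| $\eta$ | $\to0$ | $1/2$ | $\sqrt2/2$ | $\sqrt3/2$ | $\to1$ |
|---|---|---|---|---|---|
| $p(\eta)$ | $2/3$ | $3/4$ | $4/5$ | $6/7$ | $1$ |

## V. Application scenario

Consider a variant of the microgrid model of [1] in which the defender's spending shifts the attackers' marginal costs instead of scaling their quadratic costs:
$$U_{Z_i}=(1+ay-d_ix)z_i-\tfrac12z_i^2+\sum_{j\ne i}g_{ij}z_iz_j.$$
When the injections reinforce each other, $g_{ij}\ge0$ and $W=(g_{ij})$ is entrywise nonnegative. More generally, any game in $\mathcal L(\eta)$ with strategic complements has a nonnegative $W$ after the step is halved, with contraction constant at most $(1+\eta)/2$.

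For such games, the strength of the interaction no longer affects the exponent. The proof is in Appendix C.

**Theorem 5.1.** Fix $\eta\in(0,1)$ and consider the class of all games in $\mathcal L(\eta)$ with entrywise nonnegative $W_\theta$.

1. Algorithm 1 runs in time $(|\mathcal G|+\log(1/\epsilon))^{O(1)}\epsilon^{-1/2}$.
2. Under SETH, no deterministic algorithm solves $\epsilon$-consistency in time $|\mathcal G|^{O(1)}\epsilon^{-p}$ with $p<1/2$.

## VI. Conclusion

In linear–quadratic three-party deception games, an HNE is easy to find. Under SETH, certifying that it is a DSE has time exponent exactly $\pi/(\pi+\arccos\eta)$, and exactly $1/2$ for strategic complements. These are worst-case asymptotic results, and the constants in the lower bound may be large. Polyhedral constraints and vector-valued defender actions are not covered.

## Appendix A

**Proof of Lemma 3.1.** Cut every fold, treating its input as an additional output and its output as an additional input. The remaining map is affine with linear part of norm at most $1$. Hence
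$$u=\rho D|u|+dx+e,\qquad \|D\|\le1,\quad\|d\|\le1.$$
Let $V_\pm=\binom{I}{\pm I}$ and
$$Q=\tfrac\rho2\big(V_-DV_+^\top\pm V_+D^\top V_-^\top\big).$$
Since $V_+^\top V_-=0$ and $V_\pm^\top V_\pm=2I$, we have $\|Q\|\le\rho$. The vector $\omega=V_-u/2$ has $|\omega|=V_+|u|/2$. For either sign it therefore satisfies
$$\omega=Q|\omega|+r(x),\qquad r(x)=V_-(dx+e)/2.$$
Put $\mu_0=(1-\rho^2)/(1+\rho^2)=\sqrt{1-\eta_\rho^2}$ and
$$F(x,z)=\mu_0(I+Q)^{-1}\big((I-Q)z-r(x)\big).$$
Then $F(x,\omega_+)=\mu_0\omega_-$, which is nonnegative and complementary to $\omega_+$. So $\omega_+$ is an equilibrium on any box $\prod_i[0,H_i]$ containing it. Also $\|\partial_xq\|\le\mu_0/(\sqrt2(1-\rho))\le1$.

For $z=(I+Q)v$ we have
$$Az=\mu_0(I-Q)v,\qquad (I-A)z=\frac{2(\rho^2v+Qv)}{1+\rho^2}.$$
Moreover,
$$\rho^2\|v+Qv\|^2-\|\rho^2v+Qv\|^2=(1-\rho^2)(\rho^2\|v\|^2-\|Qv\|^2)\ge0.$$
Thus $\|I-A\|\le\eta_\rho$, and the equilibrium is unique.

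With the plus sign, $A$ is symmetric. With the minus sign, $Q$ is skew, so $\|A\|=\mu_0$ and
$$z^\top Az=\mu_0(\|v\|^2-\|Qv\|^2)\ge\mu_0^2\|z\|^2.\qquad∎$$

**Proof of Lemma 3.2.** We define the best sawtooth exponent $\sigma$ and show that it must satisfy a Fourier inequality.

*Step 1: a cost.* Circuits are 1-Lipschitz. They are closed under composition, direct sums and the rescaling $\Phi\mapsto a\Phi(\cdot/a)$, $a>0$. For continuous $f:[0,1]\to\mathbb R^d$, let $c(f)$ be the infimum of all $R>0$ such that $f/R$ is a uniform limit of circuits.

The cost is lower semicontinuous under uniform convergence. It does not increase under precomposition with an affine map of $[0,1]$ into itself. For linear $L$ and constant $v$,
$$c(Lf+v)\le\|L\|c(f),\qquad c(|f|)\le c(f)/\rho,\qquad c(f_1,\dots,f_k)^2\le\sum_jc(f_j)^2. \tag{4}$$
For the last inequality, take $R_j>c(f_j)$ and $R^2=\sum R_j^2$, split the input isometrically into $(R_jt/R)_j$, and apply rescaled circuits. Applying (4) to $(f_j/\sqrt{R_j})_j$ also gives $c(\sum f_j)\le\sum c(f_j)$.

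Let $S(M)=c(T(M\cdot))$ for positive integers $M$. Then $S$ is nondecreasing, $S(M)\ge M$, and $S(2)\le2/\rho$. Since $T(MT(M't))=T(MM't)$, it is submultiplicative. Put
$$\sigma=\inf_{M\ge2}\frac{\log S(M)}{\log M}\ge1.$$
It follows that $M^\sigma\le S(M)\le C_\tau M^\tau$ for every $\tau>\sigma$. It remains to prove $\sigma\le1/p(\eta_\rho)$.

*Step 2: circles.* Identify $\mathbb C$ with $\mathbb R^2$ and let $e_M(t)=e^{i\pi Mt}$. We claim that $c(e_M)$ and $S(M)$ agree up to constant factors.

On $[0,1]$, a $C^2$ function $g(r)$ is an affine function plus $\frac12\int_0^1g''(a)|r-a|\,da$. Hence $c(\cos\pi f)\le Cc(f)$ whenever $f$ takes values in $[0,1]$. Now
$$\cos\pi Mt=\cos\pi T(Mt),\qquad \sin\pi Mt=\cos\pi T(Mt+3/2).$$
Therefore $c(e_M)\le C'S(4M)\le C''S(M)$.

Conversely, $g(\phi)=T(2\phi/\pi)$ has period $\pi$, and $\nu=(g''+g)/2$ is a finite signed measure on $\mathbb R/\pi\mathbb Z$. There $|\sin|''+|\sin|=2\delta_0$, so $g(\phi)=\int|\sin(\phi-\psi)|\,d\nu(\psi)$. Taking $\phi=\pi Mt$ gives $S(M)\le S(2M)\le Cc(e_M)$.

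For a finitely supported $E\ge0$ on the positive integers, let $\Gamma_E=(\sqrt{E(n)}\,e_n)_n$. By (4), for some $c_0>0$ and every $\tau>\sigma$,
$$c_0\max_nE(n)n^{2\sigma}\le c(\Gamma_E)^2\le C'_\tau\sum_nE(n)n^{2\tau}. \tag{5}$$
The Gram kernel $\Gamma_E(t)\cdot\Gamma_E(t')$ equals $\sum_nE(n)\cos\pi n(t-t')$. Curves with the same Gram kernel differ by a linear isometry of their spans, so they have the same cost.

*Step 3: folding a spectrum.* Fix a real $2\pi$-periodic trigonometric polynomial $g$ and an integer $K$. For $k\ge1$ put
$$E_0(k)=|\hat g(k)|^2,\qquad E_1(k)=\big|\widehat{|g|}(k)\big|^2\,\mathbf 1_{k\le K}.$$
Let $(E*E')(n)=\sum_{ab=n}E(a)E'(b)$. We claim that every $E$ satisfies
$$c(\Gamma_{E*E_1})\le\rho^{-1}c(\Gamma_{E*E_0}). \tag{6}$$

For $J>2\max\{K,\deg g\}$, consider the curve
$$G(t)=\Big(\sqrt{E(n)/(2J)}\;g(\pi nt+2\pi j/J)\Big)_{n,\ 0\le j<J}.$$
After a constant is subtracted, discrete Parseval shows that $G$ has the Gram kernel of $\Gamma_{E*E_0}$. To each block of $|G|$ apply the map
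$$v\in\mathbb R^J\mapsto\Big(\sqrt{2/J}\sum_jv_je^{-2\pi ijk/J}\Big)_{1\le k\le K},$$
which has norm at most $1$. As $J\to\infty$, the result converges uniformly to $(\sqrt{E(n)}\,\widehat{|g|}(k)\,e_{nk})_{n,k}$. This curve has the Gram kernel of $\Gamma_{E*E_1}$, which proves (6).

*Step 4: taking powers.* Replacing one factor at a time in (6) gives
$$c(\Gamma_{E_1^{*L}})\le\rho^{-L}c(\Gamma_{E_0^{*L}}).$$
The support of $E_1^{*L}$ has at most $(L+1)^K$ points, and $E\mapsto\sum_nE(n)n^{2\sigma}$ is multiplicative under $*$. So (5) yields
$$\frac{c_0}{(L+1)^K}\Big(\sum_kE_1(k)k^{2\sigma}\Big)^L\le C'_\tau\rho^{-2L}\Big(\sum_kE_0(k)k^{2\tau}\Big)^L.$$
Take $L$th roots, and let $L\to\infty$, then $\tau\downarrow\sigma$, then $K\to\infty$. We obtain
$$\rho^2\sum_{k\ge1}k^{2\sigma}\big|\widehat{|g|}(k)\big|^2\le\sum_{k\ge1}k^{2\sigma}|\hat g(k)|^2. \tag{7}$$
If $g$ is any continuous periodic function with finite right side, its Fourier series converges uniformly. Fatou's lemma then extends (7) to $g$.

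*Step 5: test functions.* For $g=\sin$, the even coefficients of $|g|$ have order $k^{-2}$, so (7) forces $\sigma<3/2$. Now take $g=\operatorname{sgn}(\sin)|\sin|^\beta$ with $\sigma-1/2<\beta<1$. By [18, (5.12.6)],
$$I_k:=\int_0^\pi(\sin\phi)^\beta e^{ik\phi}d\phi=\frac{\pi2^{-\beta}e^{i\pi k/2}\,\Gamma(\beta+1)}{\Gamma(1+\frac{\beta+k}2)\,\Gamma(1+\frac{\beta-k}2)}.$$
The reflection formula and Stirling's formula give
$$|I_k|=2\Gamma(\beta+1)\Big|\sin\frac{\pi(k-\beta)}2\Big|\,k^{-1-\beta}\,(1+O(1/k)),$$
uniformly for $\beta$ in compact subsets of $(0,1)$.

The coefficients of $g$ have modulus $|I_k|/\pi$ for odd $k$ and vanish for even $k$. For $|g|$ the parities are reversed. As $\beta\downarrow\sigma-1/2$, the odd and even sums of $k^{2\sigma-2-2\beta}$ tend to infinity with ratio tending to $1$. Hence (7) gives
$$\rho\tan\frac{\pi(\sigma-1/2)}2\le1.$$
Since $2\arctan\rho=\arcsin\eta_\rho$, this says $\sigma\le\frac32-\frac1\pi\arcsin\eta_\rho=1/p(\eta_\rho)$. ∎

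**Proof of Theorem 3.2.** Choose a rational $\rho$ with $\eta_\rho\le\eta$ and a number $\tau$ such that $1/p(\eta_\rho)<\tau<1/p$.

*A fixed circuit.* Apply Lemma 3.2 with an exponent slightly below $\tau$. For a large constant $b$ and $M=2^{b+3}$, we get an integer $R_0$ with $4\le2R_0\le2^{\tau b}$ and a circuit $\Phi$ such that $f=R_0\Phi$ satisfies
$$|f(t)-T(Mt)|<1/4\quad\text{on }[0,1].$$
By shrinking its linear maps slightly and rounding, we may take $\Phi$ rational. It depends only on $\eta$ and $p$.

*Reading an assignment.* The intervals
$$J_a=\Big[\frac14+\frac{4a}M,\ \frac14+\frac{4a+1}M\Big],\qquad0\le a<2^b,$$
are disjoint subsets of $[1/4,3/4]$, and each $f(J_a)$ contains $[1/4,3/4]$. By induction, every sequence $a_0,\dots,a_{L-1}$ has a closed interval on which $f^j(x)\in J_{a_j}$ for all $j<L$, and which $f^L$ maps onto $[1/4,3/4]$. Here $f^j$ is the $j$th iterate.

Fix rational continuous piecewise affine functions $\chi_1,\dots,\chi_b$ on $\mathbb R$, with $\chi_r=\pm1$ on $J_a$ according to the $r$th bit of $a$. Given a CNF formula with $n$ variables and $O(n)$ literal occurrences, set $L=\lceil n/b\rceil$. Give variable $jb+r$ the value $\chi_r(f^j(x))$, and give its negation the opposite value. Define
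$$\Psi(x)=1-\sum_{\text{clauses }C}\Big(1-\sum_{\ell\in C}\ell_+\Big)_+,\qquad h(x)=\min\{x,\Psi(x)_+\}.$$
If $\Psi(x)>0$, every clause has a positive literal, so the formula is satisfiable. Thus $h\equiv0$ for an unsatisfiable formula. For a satisfiable one, some $x\ge1/4$ has $\Psi(x)=1$ and $h(x)=x$.

*Amplitude and size.* The map $x\mapsto(x,f(x),\dots,f^j(x))/(2R_0)^j$ is a circuit with $O(j)$ folds. To pass from $j$ to $j+1$, duplicate the last coordinate and halve all coordinates. Then apply a rescaled $\Phi$ to the copy and divide the others by $R_0$.

From these iterates, $h$ is obtained by a constant number of affine layers of polynomial norm and $O(n)$ absolute values. By positive homogeneity, $h/R$ is the output of a rational circuit with $O(n)$ folds, where
$$2^L\le R\le(2R_0)^Ln^{O(1)}\le2^{\tau n}n^{O(1)}.$$
Append one more fold and apply Lemma 3.1. This gives $O(n)$ attackers, one of whom responds with $z_*=h(x)/(2R)$. Give that attacker the strategy set $[0,1]$.

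*The game.* Take $f_2\equiv1$ and
$$U_X=(3xz_*-x^2/R)/5.$$
Assumption 2.1 holds. At an HNE, the defender's best-response condition reads $x=3h(x)/4$. Since $0\le h(x)\le x$, the unique HNE has $x=0$ and utility $0$.

The reduced utility is $(3xh(x)-2x^2)/(10R)$. The gap is therefore $0$ for an unsatisfiable formula and at least $1/(160R)$ for a satisfiable one. Set $\epsilon=1/(200R)$, so that $N=O(\log(1/\epsilon))$. The assumed algorithm would decide satisfiability in time $2^{p\tau n}n^{O(1)}$. As $p\tau<1$, this contradicts SETH for a sufficiently large constant density of literals. ∎

**Proof of Corollary 3.1.** Keep $f$, $R_0$ and $\tau$, and take the largest $L$ with $8\epsilon<R_0^{-L}$. Apply Lemma 3.1 to $f^L/R_0^L$ followed by a fold. One of the resulting $O(L)$ attackers responds with $(f^L)_+/(2R_0^L)$.

On each of $2^{bL}$ disjoint intervals, this response takes the same two values, which differ by more than $2\epsilon$. An affine function is monotone, so one piece of an approximation cannot contain two of these intervals. Hence at least $2^{bL}/2=\Omega(\epsilon^{-1/\tau})$ pieces are needed, and $1/\tau>p$. ∎

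## Appendix B

**Proof of Lemma 4.1.** Put $z=Pu$, $w=u-z$ and $\lambda=\sin\pi\alpha$. The claim is equivalent to
$$\mathcal Q(u):=\lambda^2[z]^2+2\langle z,w\rangle+[w]^2\ge0. \tag{8}$$

*Step 1: monotone $u$.* Here $v_1=z'$ is supported in a bounded interval on which $v_2=w'$ vanishes. It suffices to show $|\langle z,w\rangle|\le\lambda[z][w]$. Regard (1) as a seminorm on derivatives, and rescale the interval to $[0,1]$.

The indicator of an interval of length $h$ has squared seminorm $O(h^{1-2\alpha})$. By trimming and mollifying, we may therefore assume $v_1\in C_c^\infty(0,1)$ and $v_2\in C_c^\infty(\mathbb R\setminus[0,1])$.

The classical Kelvin transform $v^*(t)=m(t)v(1/t)$, with $m(t)=|t|^{2\alpha-1}$, preserves this seminorm. To see this, invert both variables in (1) and use
$$\Big(\frac a{m_1}-\frac b{m_2}\Big)^2m_1m_2=(a-b)^2-\frac{a^2}{m_1}(m_1-m_2)-\frac{b^2}{m_2}(m_2-m_1).$$
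The last two terms integrate to zero. Indeed, $\int(m(t)-m(r))|t-r|^{-1-2\alpha}dr$ converges absolutely for $t\ne0$ and changes sign under $r\mapsto t^2/r$.

After this transform and a translation, $v_1$ is supported in $(0,\infty)$ and $v_2$ in $(-\infty,0)$. Then $H(\xi)=\hat v_1(\xi)\hat v_2(-\xi)$ is entire, decays rapidly in the lower half-plane, and is real on the imaginary axis. Rotating the contour gives
$$Z:=\int_0^\infty\xi^{2\alpha}H(\xi)\,d\xi=e^{-i\pi(\alpha+1/2)}\int_0^\infty r^{2\alpha}H(-ir)\,dr.$$
Thus $|\operatorname{Re}Z|=\lambda|Z|$. The inner product equals $2c_\alpha\operatorname{Re}Z$, and Cauchy–Schwarz bounds $2c_\alpha|Z|$ by the product of the seminorms. This proves (8) for monotone $u$.

*Step 2: rearrangement.* For general $u$, ignore the finitely many values taken at breakpoints. At each other level $a$, sort the numbers $1/|u'(t)|$, $t\in u^{-1}(a)$, as $\tau_1(a)\le\tau_2(a)\le\cdots$, padding with $\infty$.

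For each $j$ and each maximal interval of levels on which $\tau_j$ is finite, take a nondecreasing function in $\mathrm{PL}$ that rises through those levels and whose inverse has derivative $\tau_j$. Call this finite family $(u_l)$. We show that
$$\langle\varphi(u),\psi(u)\rangle\ge\sum_l\langle\varphi(u_l),\psi(u_l)\rangle\quad\text{for }\varphi,\psi\in\{P,\mathrm{id}-P\}. \tag{9}$$
The coefficients in (8) are nonnegative, so (9) gives $\mathcal Q(u)\ge\sum_l\mathcal Q(u_l)\ge0$.

The kernel $r^{-1-2\alpha}$ is a positive mixture of the kernels $k(r)=e^{-\beta r}$, $\beta>0$. It suffices to prove (9) for each of these, where the bilinear form is
$$\frac4\beta\int f'g'-2\iint f'(t)g'(r)k(|t-r|)\,dt\,dr.$$
The first integral equals $\int\varphi'\psi'\sum_j\tau_j^{-1}\,da$ on both sides of (9). Since $\varphi',\psi'\ge0$, changing to level variables in the second integral reduces (9) to
$$\sum_{u(t)=a,\ u(r)=b}\operatorname{sgn}\big(u'(t)u'(r)\big)\,k(|t-r|)\le\sum_jk(d_j^*),\qquad d_j^*=\int_a^b\tau_j, \tag{10}$$
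for $a<b$, with $k(\infty)=0$.

Integrating over pairs of component intervals shows that the left side of (10) equals
$$\int_{\{u\le a\}}\int_{\{u\ge b\}}k''(|t-r|)\,dr\,dt.$$
Call an interval a *crossing* if $u$ takes the values $a,b$ at its ends, in either order, and lies strictly between them inside. Let the crossings have lengths $d_1\le\dots\le d_n$. Every pair in the last integral encloses a crossing. The integral of $k''$ over all unordered pairs enclosing the $j$th crossing is $k(d_j)$. So the left side of (10) is at most $\sum_jk(d_j)$.

The crossings have disjoint interiors, and each visits every level in $(a,b)$. Hence $\sum_{j\le m}(d_j-d_j^*)\ge0$ for all $m\le n$. By convexity,
$$\sum_{j\le n}\big(k(d_j^*)-k(d_j)\big)\ge\sum_{j\le n}|k'(d_j)|(d_j-d_j^*).$$
The weights $|k'(d_j)|$ are nonincreasing, so summation by parts shows that the right side is nonnegative. This proves (10). ∎

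**Proof of Theorem 4.1.**

*Accuracy.* On an accepted interval, $\bar u=W\bar z+q$. Thus $\|\bar z-\mathbb P(W\bar z+q)\|\le\delta$, and contraction gives $\|\bar z-z\|\le\Lambda\delta$. Along the chord, the second derivative of $U_X$ has modulus at most $1+\Lambda^2$. The reduced utility therefore exceeds its better endpoint value by at most
$$\Lambda\delta+(1+\Lambda^2)\delta/8\le\epsilon/2.$$

The maximum over all segments is $V^{\rm s}$. The maximum over horizontal segments is $V^{\rm w}$. Indeed, the insider's response is unique in their interiors, and at a zero of $f_2$ the pessimistic utility is at most the value at an adjacent horizontal endpoint. The final shift costs at most $\epsilon/2$, because the reduced utility is $2\Lambda$-Lipschitz.

For $\epsilon$-consistency, report gap $0$ exactly when the computed $\epsilon$-SDSE is no better than the given HNE.

*Smoothness.* Since $p>p(\eta)$, we can choose $\alpha\in(0,1/2)$ with $\cos\pi\alpha>\eta$ and $1/(1+\alpha)<p$. From a constant $z^0$, iterate $z^{k+1}=\mathbb P(Wz^k+q)$. Lemma 4.1, applied to each coordinate, gives
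$$[z^{k+1}]\le\frac{\eta[z^k]+[q]}{\cos\pi\alpha}.$$
Here $[q]$ is bounded in terms of $\alpha$ alone. The iterates converge uniformly, so the Fourier transforms of their derivatives converge pointwise. Fatou's lemma yields $[z]\le[q]/(\cos\pi\alpha-\eta)$.

*Counting.* For a scalar function $f$ with chord $\bar f$ on $I$,
$$\max_I|f-\bar f|^2\le|I|\int_I|f'-\bar f'|^2=\frac12\iint_{I\times I}|f'(t)-f'(r)|^2\le|I|^{1+2\alpha}[f]_I^2.$$
Also $|\mathbb P_i\bar u_i-\bar z_i|\le|\bar u_i-u_i|+|z_i-\bar z_i|$ and $[u]_I\le[z]_I$. Hence $\Delta(I)^2\le4|I|^{1+2\alpha}[z]_I^2$.

Among the dyadic intervals of length $2^{-j}$, at most
$$\min\{2^j,\ 4[z]^2\,2^{-j(1+2\alpha)}\delta^{-2}\}$$
therefore have $\Delta(I)>\delta$. The sum over $j$ is $O(\delta^{-1/(1+\alpha)})$, and no interval is rejected beyond depth $O(\log(1/\delta))$. The length test rejects $O(\delta^{-1/2})$ further intervals.

By Lemma 2.1, each interval takes time polynomial in $|\mathcal G|$ and $\log(1/\epsilon)$. The strict inequality $1/(1+\alpha)<p$ absorbs the logarithms. ∎

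## Appendix C

**Proof of Theorem 5.1.**

*Part 1.* For $f\in\mathrm{PL}$, let $\mathcal V(f)$ be the total variation of $f'$ on $\mathbb R$. Then $\mathcal V(Pf)\le\mathcal V(f)$ for every interval projection $P$. To see this, split $f'$ into its maximal runs of constant nonzero sign. Their variations, after extension by zero, add up to $\mathcal V(f)$. Projection restricts each run to a subinterval, which cannot increase its variation.

For the iterates of (2), the vectors $v^k=(\mathcal V(z_i^k))_i$ therefore satisfy $v^{k+1}\le Wv^k+2|q'|$ entrywise. So $\|v^k\|\le2\Lambda$, and lower semicontinuity gives $\sum_i\mathcal V(z_i)\le2\Lambda\sqrt N$.

Let $\mathcal V_I$ be the sum of the variations of the $z_i'$ in the interior of $I$. A chord error is at most $|I|$ times the variation of the derivative there, so $\Delta(I)\le2|I|\mathcal V_I$. At depth $j$, at most $\min\{2^j,4\Lambda\sqrt N\,2^{-j}/\delta\}$ intervals have $\Delta(I)>\delta$. The algorithm thus examines $O(N^{1/4}\delta^{-1/2})$ intervals per segment, at depth $O(\log(N/\delta))$.

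*Part 2.* Repeat the reduction of Theorem 3.2 with the exact sawtooth
$$f(t)=T(Mt)=Mt_++2M\sum_{j=1}^{M-1}(-1)^j(t-j/M)_+,\qquad t\in[0,1].$$
Compute $h$ by a layered network of positive-part units. For $k<L$, layer $k$ holds the $M$ values $(f^k(x)-j/M)_+$ and copies of the earlier iterates. The entrywise absolute value of its weight matrix has norm at most $3M^2$. A constant number of further layers of polynomial norm produce $h$ as a unit.

Rescale the layers by positive rationals so that the network reads $v=(Dv+dx+e)_+$ with $\|\,|D|\,\|\le\eta$ and $\|d\|\le1/2$. This is possible layer by layer because $D$ is block subdiagonal. The output is $h/(2R)$ with $1\le R\le(4M^2/\eta)^Ln^{O(1)}$.

Give each unit two attackers, with strategy sets $[0,H_i]$ and $[-H_i,0]$, where $H_i$ bounds the unit's value and equals $1$ for the output. Set
$$W=\begin{pmatrix}D_+&D_-\\D_-&D_+\end{pmatrix},\qquad q=\begin{pmatrix}dx+e\\-dx-e\end{pmatrix}.$$
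Then $(v,-v)$ solves (2). The matrix $W$ is nonnegative and orthogonally similar to $\operatorname{diag}(|D|,D)$, so $\|W\|\le\eta$.

Since $M=2^{b+3}$, for any $\tau>2$ a large $b$ gives $R\le2^{\tau n}n^{O(1)}$. Choose such a $\tau$ with $p\tau<1$ and conclude as in Theorem 3.2. ∎
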